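# Parity, Dependence, and Degeneracy of Shared Partner Models on the Boundary of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curved exponential family random graph models with geometrically weighted shared partner terms are stable when the decay parameter is at least $-\log 2$ and unstable below that value. We ask what these models look like at $-\log 2$ itself, where shared partner counts enter only through their parities. Parameters are fixed as the number of nodes $n$ grows. On an open set of parameters containing all Bernoulli models, we find the normalizing constant up to an exponentially small relative error and show that the maximum likelihood estimator from one graph is asymptotically normal. For the model with the dyadwise term alone, we find the limiting cumulant generating function everywhere. It has first-order phase transitions at $\pm\log(1+\sqrt2)$, beyond which the model is degenerate although stable. Below the lower threshold, with probability tending to one, every pair of nodes has an even number of shared partners. Finally, if the shared partner coefficients are not both zero and not of opposite signs, every single-edge Markov chain needs $\exp[\Omega(n^2)]$ steps to mix from its worst starting graph.

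Key words: curved exponential families, stability, phase transitions, random matrices over finite fields, Markov chain Monte Carlo.

## 1 Introduction

We study exponential family random graph models with geometrically weighted dyadwise and edgewise shared partner terms, known as GWDSP and GWESP (Snijders et al. 2006, Hunter and Handcock 2006). Schweinberger (2011) called a distribution on $N$ edge variables stable if the range of its log probability mass function is $O(N)$. He proved that unstable distributions are excessively sensitive and degenerate, and Kaplan et al. (2017) extended these results beyond exponential families. He also found that shared partner models change from unstable to stable at the decay parameter $-\log 2$.

Close to the Bernoulli model, neither side of this threshold supports regular dependence in large graphs with fixed parameters. On the unstable side, the models are degenerate. Strictly inside the stable side, the shared partner terms saturate and the dependence disappears (Proposition 1). This suggests a question that appears not to have been asked: *what happens on the boundary?*

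On the boundary, the models are functions of the adjacency matrix and its square modulo 2. We use this fact to show three things. Weak dependence survives and can be estimated at rate $N^{-1/2}$. The pure dyadwise model becomes degenerate at an explicit, finite parameter value. And arbitrarily weak dependence can obstruct Markov chain Monte Carlo (MCMC) simulation.

The closest exact results concern statistics that are continuous under graph limits. For these, Chatterjee and Diaconis (2013) gave a variational formula for the normalizing constant, Radin and Yin (2013) located phase transitions, and Bhamidi et al. (2011) proved rapid mixing under weak positive dependence. Parities are not continuous in this sense, and the transition found here does not change the graph limit (Corollary 1). Schweinberger and Stewart (2020) proved consistency for shared partner models, assuming many independent neighborhoods and a decay parameter off the boundary. Kolaitis and Kopparty (2013) used character sums to prove equidistribution modulo 2 of subgraph counts, including rooted counts, in Bernoulli graphs. Here all $N$ shared partner parities must be controlled jointly, on events of probability $\exp[-\Theta(N)]$. First-order transitions and slow dynamics in models without disorder are also familiar in physics (Bouchaud and Mézard 1994, Cugliandolo et al. 1995).

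Section 2 states the main results. Sections 3 and 4 treat MCMC simulation and statistical inference, and Section 5 describes what remains open. Proofs are in the appendix.

## 2 Parity, dependence, and degeneracy

Let $\mathcal Y$ be the set of adjacency matrices $A$ of undirected graphs on $n$ nodes, and let $N=n(n-1)/2$. Let $s_{ij}$ be the number of shared partners of nodes $i$ and $j$. For a symmetric binary matrix $X$, write $|X|$ for the number of ones above the diagonal. Throughout, $b$ denotes a positive constant that may depend on the parameters but not on $n$.

### 2.1 Models

The curved models have probability mass functions proportional to $\exp[q(A)]$, where

$$q(A)=\theta_1|A|+\sum_{i<j}(\theta_D+\theta_EA_{ij})\,e^{\theta_3}\left[1-(1-e^{-\theta_3})^{s_{ij}}\right] \tag{1}$$

and $0^0=1$. The cases $\theta_E=0$ and $\theta_D=0$ are the GWDSP and GWESP models in Results 5 and 6 of Schweinberger (2011). The following elementary observation describes the interior of the stable region near the Bernoulli model.

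**Proposition 1.** Fix $\theta_1$ and $\theta_3>-\log 2$. If $|\theta_D|+|\theta_E|$ is sufficiently small, model (1) is within total variation distance $O(e^{-bn})$ of the Bernoulli model with natural parameter $\theta_1+\theta_Ee^{\theta_3}$. □

In this range, $\theta_D$ cannot be estimated consistently, and $\theta_E$ cannot be separated from $\theta_1$.

From now on, $\theta_3=-\log 2$. The geometric weight in (1) is then $1$ for odd $s_{ij}$ and $0$ for even $s_{ij}$. Computing $A^2$ over the two-element field $\mathbb F_2$ and writing $\circ$ for the entrywise product, we obtain

$$P_\theta(A)=\exp\left[\theta_1|A|+\theta_D|A^2|+\theta_E|A\circ A^2|-\psi_N(\theta)\right],\qquad \theta=(\theta_1,\theta_D,\theta_E). \tag{2}$$

All three statistics lie between $0$ and $N$, so every $P_\theta$ is stable.

### 2.2 Parity and dependence

Let $\pi_\theta$ be the distribution of $(a,u)\in\{0,1\}^2$ proportional to $\exp[\theta_1a+\theta_Du+\theta_Eau]$. It represents one edge variable and one parity. Put

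$$\phi(\theta)=\log\frac{1+e^{\theta_1}+e^{\theta_D}+e^{\theta_1+\theta_D+\theta_E}}2,$$

$$\sigma=|E_{\pi_\theta}(-1)^a|,\qquad \tau=|E_{\pi_\theta}(-1)^u|+|E_{\pi_\theta}(-1)^{a+u}|.$$

**Theorem 1.** There is an open set $\Theta_0\subset\mathbb R^3$, containing the line $\theta_D=\theta_E=0$ and every $\theta$ with $(1+\sigma)(1+\tau)<\sqrt2$, such that

$$\psi_N(\theta)=N\phi(\theta)+O(e^{-bn}) \tag{3}$$

locally uniformly on $\Theta_0$. □

The parities are determined by the edges. Nevertheless, the normalizing constant behaves as if the $N$ pairs $(A_{ij},s_{ij}\bmod 2)$ were independent draws from $\pi_\theta$. For the pure GWESP model, the explicit condition covers $|\theta_E|\le0.4$. For the pure GWDSP model it is sharp, as we show next.

### 2.3 Parity and degeneracy

In this subsection, $\theta_1=\theta_E=0$, and we write $\theta$ for $\theta_D$. Let $\theta_c=\log(1+\sqrt2)\approx0.881$.

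**Theorem 2.** In the pure GWDSP model, for every real $\theta$,

$$\frac{\psi_N(\theta)}N\longrightarrow\max\left\{\log(1+e^\theta),\ \max(\theta,0)+\tfrac12\log2\right\}. \tag{4}$$

The proportion $|A^2|/N$ of pairs with an odd number of shared partners converges in probability to $0$ if $\theta<-\theta_c$, to $e^\theta/(1+e^\theta)$ if $|\theta|<\theta_c$, and to $1$ if $\theta>\theta_c$. □

The limiting proportion jumps from $0$ to $1-1/\sqrt2$ at $-\theta_c$, and from $1/\sqrt2$ to $1$ at $\theta_c$. For $|\theta|>\theta_c$, the distribution concentrates on its $\epsilon$-modes for every $\epsilon>0$. This is the degeneracy that Theorem 2 of Schweinberger (2011) derives from instability, and it occurs here at a fixed parameter value of a stable family. In fact, the mass concentrates on the exact modes.

**Theorem 3.** In the pure GWDSP model, the following hold with probability $1-O(e^{-bn})$. If $\theta<-\theta_c$, every pair of nodes has an even number of shared partners. If $\theta>\theta_c$ and $n$ is odd, every pair has an odd number. □

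**Corollary 1.** In the pure GWDSP model, suppose that $|\theta|<\theta_c$ or that one of the conditions of Theorem 3 holds. For every fixed $k$, the subgraph induced by nodes $1,\dots,k$ is asymptotically uniformly distributed. □

By exchangeability, all subgraph densities then converge in probability to those of the Bernoulli$(1/2)$ model. Their limits do not reveal the degeneracy.

The value $\theta_c$ comes from a duality. Put $t=e^{-|\theta|}$, so that $\tau=(1-t)/(1+t)$. One counting lemma gives Theorem 1 when $1+\tau<\sqrt2$ and Theorem 3 when $1+t<\sqrt2$. Since $(1+t)(1+\tau)=2$, the two ranges meet. The map $t\mapsto\tau$ is the one by which Kramers and Wannier (1941) located the critical point of the planar Ising model.

## 3 Impact of parity on MCMC simulation

Changing one edge can change order $n$ parities. The next result shows that these changes can accumulate into barriers of order $N$, the largest order that stability permits.

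**Theorem 4.** Let $\theta_1$ be arbitrary, $\theta_D\theta_E\ge0$, and $(\theta_D,\theta_E)\ne(0,0)$. For all large $n$, there is a starting graph with the following property. Every Markov chain with stationary distribution (2) that changes at most one edge variable per step stays at total variation distance at least $1/3$ from stationarity for $e^{bN}$ steps. □

The theorem covers the GWDSP and GWESP models with any nonzero coefficient, however small. Slow mixing therefore also occurs inside $\Theta_0$, where there is no phase transition.

## 4 Impact of parity on statistical inference

On $\Theta_0$, estimation needs no simulation. Let $n_{au}$ be the number of pairs $i<j$ with $A_{ij}=a$ and $s_{ij}\equiv u \pmod 2$, and define

$$\tilde\theta=\left(\log\frac{n_{10}}{n_{00}},\ \log\frac{n_{01}}{n_{00}},\ \log\frac{n_{11}n_{00}}{n_{10}n_{01}}\right).$$

**Corollary 2.** Let one graph be drawn from (2) with $\theta\in\Theta_0$. With probability tending to one, the maximum likelihood estimator $\hat\theta$ exists and satisfies $\|\hat\theta-\tilde\theta\|\le e^{-bn}$. Moreover, $\sqrt N(\hat\theta-\theta)$ converges in distribution to the centered normal distribution with covariance matrix $[\nabla^2\phi(\theta)]^{-1}$. □

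Maximum likelihood estimation thus reduces asymptotically to the analysis of a $2\times2$ table.

## 5 Discussion

The boundary of stability behaves differently from both regions that it separates. It also shows that stability, non-degeneracy, and rapid mixing are distinct properties, even at fixed parameter values of a standard family.

We have located the transition only for $\theta_1=\theta_E=0$. The largest set on which (3) holds is unknown. We have not determined the typical graph at $\theta=\pm\theta_c$, and for $\theta>\theta_c$ with even $n$ we have only the conclusions of Theorem 2. Our results do not address sparse models whose parameters depend on $n$.

## A Appendix: proofs

Vectors and matrices are over $\mathbb F_2$ unless stated otherwise, so $\mathcal Y$ is the space of alternating matrices. Let $\mathbf 1$ be the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\langle S,T\rangle=\sum_{i<j}S_{ij}T_{ij}$. The weight $|v|$ of a vector is its number of ones. We use three standard facts.

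- An affine subspace of dimension $d$ has $d$ coordinates that determine all others.
- A symmetric matrix is determined by any set of rows that is a basis of its row space, together with their positions.
- The group $O_n=\{g:g^Tg=I\}$ fixes $\mathbf 1$, because $v\cdot v=\mathbf 1\cdot v$. Its order is (MacWilliams 1969)

$$\#O_n=2^N\prod_{1\le i\le (n-1)/2}(1-4^{-i})\ \ge\ 2^{N-1}. \tag{5}$$

For $\lambda$ in the algebraic closure $\mathbb K$ of $\mathbb F_2$ and $i\ge1$, let

$$\kappa_{\lambda,i}(X)=\dim\ker(X+\lambda I)^i-\dim\ker(X+\lambda I)^{i-1}.$$

These numbers sum to $n$, are nonincreasing in $i$, and agree at conjugate values of $\lambda$. Put

$$c(X)=\tfrac12\sum_{\lambda,i}\kappa_{\lambda,i}(X)^2,\qquad \rho(X)=\min_{\lambda\in\mathbb F_2}\operatorname{rank}(X+\lambda I).$$

If $c(X)\ge(1-\delta)n^2/2$ with $\delta<1/2$, then some $\kappa_{\lambda,1}$ is at least $(1-\delta)n$, which forces $\lambda\in\mathbb F_2$. Hence

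$$\rho(X)>\delta n\quad\text{implies}\quad c(X)<(1-\delta)n^2/2. \tag{6}$$

Lemma 1 is a standard centralizer count. That lemma and the unweighted case $\tau=1$ of Lemma 2 are close to counts in Young (2026). The weighted case of Lemma 2 is our main tool. Its proof exposes one node at a time, as Costello et al. (2006) did for the rank.

**Lemma 1.** At most $2^{c(X)+n/2}$ symmetric matrices, and at most that many orthogonal matrices, commute with a given matrix $X$.

*Proof.* Decompose $\mathbb F_2^n$ into $X$-cyclic subspaces $Z_j$ corresponding to the invariant factors, with generators $v_j$ and dimensions $d_1\ge d_2\ge\cdots$. Then $d_j=\#\{(\lambda,i):\kappa_{\lambda,i}\ge j\}$, so $\sum_jjd_j=c(X)+n/2$.

A commuting matrix $H$ is determined by the vectors $Hv_j$. Suppose that $H$ is known on $M=Z_1+\dots+Z_{j-1}$. For $m\in M$, we have $Hv_j\cdot m=v_j\cdot Hm$ in the symmetric case and $Hv_j\cdot Hm=v_j\cdot m$ in the orthogonal case. Either condition leaves at most $2^{d_j+d_{j+1}+\cdots}$ choices for $Hv_j$. Multiply over $j$. □

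**Lemma 2.** Fix $0<\tau\le1$. Uniformly in $x$ and in the symmetric matrix $X_0$,

$$\sum_{X\text{ symmetric},\ c(X)\ge x}\tau^{|X+X_0|}\le(1+\tau)^{N-x}e^{o(N)}.$$

*Proof.* Dividing the weights by $2^n(1+\tau)^N$ gives a random symmetric matrix $X$ with independent entries on and above the diagonal. Each entry above the diagonal takes each value with probability at most $1/(1+\tau)$. Let $X_k$ be the leading $k\times k$ block, and let $y$ be the column above the new diagonal entry of $X_{k+1}$. Say that $(\lambda,i)$ *rises* if $\kappa_{\lambda,i}(X_{k+1})>\kappa_{\lambda,i}(X_k)$.

*Step 1: a necessary condition for a rise.* Fix $\lambda$. Let $z$ act on $M=\mathbb K^k$ as $X_k+\lambda I$ and on $M'=\mathbb K^{k+1}$ as $X_{k+1}+\lambda I$. For any such module $L$, write $\kappa_i(L)=\dim z^{i-1}L/z^iL$. Passing from $L$ to $L/\mathbb K[z]v$ lowers $\kappa_i$ by the dimension of

$$\big((\mathbb K[z]v\cap z^{i-1}L)+z^iL\big)/z^iL.$$

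This dimension is $0$ or $1$, because the module is cyclic and killed by $z$. Now $M'/\mathbb K[z]e_{k+1}\cong M/\mathbb K[z]y$. Therefore every rise has size one and requires

$$\mathbb K[z]y\cap z^{i-1}M\subset z^iM. \tag{7}$$

*Step 2: the probability of simultaneous rises.* Suppose that all pairs in a finite set $\Lambda$ rise. For fixed $\lambda$, let $a_0<a_1<\cdots$ list the positive integers $i$ with $(\lambda,i)\notin\Lambda$. Repeated use of (7) gives $z^jy\in z^{a_j-1}M$ for all $j\ge0$. The component of $y$ in the generalized eigenspace $M_\lambda$ thus lies in

$$U_\lambda=\{v\in M_\lambda:\ z^jv\in z^{a_j-1}M_\lambda\text{ for all }j\ge0\}.$$

The map $z^j$ embeds $(U_\lambda\cap\ker z^{j+1})/(U_\lambda\cap\ker z^j)$ in $\ker z\cap z^{a_j-1}M_\lambda$, a space of dimension $\kappa_{\lambda,a_j}(X_k)$. Hence $\bigoplus_\lambda U_\lambda$ has codimension at least

$$D_k(\Lambda)=\sum_{(\lambda,i)\in\Lambda}\kappa_{\lambda,i}(X_k).$$

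Its intersection with $\mathbb F_2^k$ has at least the same codimension over $\mathbb F_2$ and depends only on $X_k$ and $\Lambda$. Given $X_k$, all pairs in $\Lambda$ therefore rise with probability at most $(1+\tau)^{-D_k(\Lambda)}$.

*Step 3: summation.* Fix $\epsilon>0$. Let $\Pi$ be the finite set of pairs $(\lambda,i)$ for which both $i$ and the degree of $\lambda$ are at most $1/\epsilon$. Pairs outside $\Pi$ have $\kappa_{\lambda,i}(X)\le\epsilon n$, so they contribute at most $\epsilon n^2/2$ to $c(X)$.

Let $\Lambda_k$ be the set of pairs in $\Pi$ that rise at step $k$, and let $D=\sum_kD_k(\Lambda_k)$. By Step 2, $E[(1+\tau)^{D_k(\Lambda_k)}\mid X_k]\le2^{\#\Pi}$, so $E(1+\tau)^D\le2^{n\#\Pi}$. A pair with final value $\kappa$ must rise from each of $0,\dots,\kappa-1$. Thus $D\ge c(X)-\epsilon n^2/2-n/2$. Apply Markov's inequality and let $\epsilon\downarrow0$. □

**Lemma 3.** For $S\in\mathcal Y$, let $r(S)=N-\dim\{A\in\mathcal Y:AS=SA\}$. If $0<\tau\le1$ and $0<\gamma<1/(1+\tau)$, then

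$$\sum_{S\in\mathcal Y,\ S\ne0}\tau^{|S|}\gamma^{r(S)}=O(e^{-bn}).$$

*Proof.* Choose $0<\delta<1/2$ with $(1+\tau)\gamma^{1-2\delta}<1$.

First consider $\rho(S)>\delta n$. Lemma 1 gives $r(S)\ge N-c(S)-n/2$. By Lemma 2, the matrices with $c(S)=x$ contribute at most $[\gamma(1+\tau)]^{N-x}e^{o(N)}$. There are $O(n^2)$ values of $x$, so by (6) the total is $O(e^{-bN})$.

Otherwise, $U=\operatorname{Im}(S+\lambda I)$ has dimension $\rho\in[1,\delta n]$ for some $\lambda\in\mathbb F_2$. A matrix $A$ commuting with $S$ preserves $U$, so $w\cdot Au=0$ for $u\in U$ and $w\in U^\perp$. A basis of $U$ can be extended to an independent set by $n-2\rho$ vectors of $U^\perp$. Hence $r(S)\ge\rho(n-2\rho)$. Since $S+\lambda I$ is determined by $\rho$ rows, these matrices contribute at most

$$\sum_{\rho\ge1}2n^\rho\left[(1+\tau)\gamma^{1-2\delta}\right]^{\rho n}=O(e^{-bn}).\qquad\square$$

**Lemma 4.** Let $Q$ be a polynomial of degree at most two on $\mathbb F_2^m$ whose polar form $Q(x+y)+Q(x)+Q(y)+Q(0)$ has rank $r$.

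(i) For uniform $x$, the quantity $|E(-1)^{Q(x)+v\cdot x}|$ equals $2^{-r/2}$ for $v$ in an affine subspace of dimension $r$, and vanishes otherwise.

(ii) For each $p_0\in(0,1/2]$ there is $\gamma\in(0,1)$ such that $|E(-1)^{Q(x)}|\le2\gamma^r$ whenever the coordinates of $x$ are independent Bernoulli$(p)$ with $p_0\le p\le1-p_0$.

*Proof.* (i) The square of the expectation equals $2^{-m}\sum_y(-1)^{Q(y)+Q(0)+v\cdot y}$, where $y$ runs over the radical of the polar form. The exponent is linear on the radical, which gives the claim.

(ii) Complementing all coordinates if necessary, assume $p\le1/2$. Condition on all but $r$ suitable coordinates, so that the matrix $M$ of the polar form is invertible of order $r$. Generate $x$ by putting each coordinate in a set $W$ independently with probability $2p$, and then drawing a uniform vector supported on $W$. By (i) and Jensen's inequality,

$$|E(-1)^{Q(x)}|^2\le E\,2^{-\operatorname{rank}M_{WW}}=P(Mx\text{ vanishes on }W)\le E(1-p)^{|Mx|}.$$

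The last step holds because, given $x$, coordinates belong to $W$ independently, each with probability at least $p$.

Each value of $Mx$ has probability at most $(1-p)^r$. With $H$ the binary entropy in nats, the right-hand side is therefore at most $e^{H(\epsilon)r}(1-p_0)^r+(1-p_0)^{\epsilon r}$ for $0<\epsilon<1/2$. Take $\epsilon$ small. □

**Proof of Theorem 1.** The polar form of $A\mapsto\langle S,A^2\rangle$ on $\mathcal Y$ is

$$\langle S,AX+XA\rangle=\operatorname{tr}(SAX)=\langle X,SA+AS\rangle,$$

so its rank is $r(S)$.

*Case 1: $(1+\sigma)(1+\tau)<\sqrt2$.* Put $f(\alpha,\beta)=E_{\pi_\theta}(-1)^{\alpha a+\beta u}$. Let $G(S,T)$ be the mean of $(-1)^{\langle S,A^2\rangle+\langle T,A\rangle}$ over uniform $A\in\mathcal Y$. Expanding each factor $\pi_\theta(A_{ij},(A^2)_{ij})$ in characters gives

$$e^{\psi_N-N\phi}=\sum_{S,T\in\mathcal Y}G(S,T)\prod_{i<j}f(T_{ij},S_{ij}). \tag{8}$$

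The terms with $S=0$ sum to $1$. For $S\ne0$, Lemma 4(i) shows that the contributing $T$ are determined by $r(S)$ coordinates. Sum over those coordinates and bound every other factor by its maximum absolute value. A pair with $S_{ij}=1$ contributes at most $\tau$. A pair with $S_{ij}=0$ contributes $1+\sigma$ if it is summed over, and at most $1$ otherwise. The sum over $T$ is thus at most

$$\tau^{|S|}\left[(1+\sigma)/\sqrt2\right]^{r(S)}$$

in absolute value. Lemma 3 gives (3).

*Case 2: $\theta$ near a given point of the line $\theta_D=\theta_E=0$.* Put $p=\pi_\theta(a=1)$ and $h(a)=E_{\pi_\theta}[(-1)^u\mid a]$. Then $\eta=\max_a|h(a)|$ is small, and $p$ stays away from $0$ and $1$. With $E_p$ denoting expectation under the Bernoulli$(p)$ model,

$$e^{\psi_N-N\phi}=\sum_{S\in\mathcal Y}E_p\Big[(-1)^{\langle S,A^2\rangle}\prod_{i<j:\,S_{ij}=1}h(A_{ij})\Big].$$

Conditioning on the $|S|$ edge variables in the product lowers the rank by at most $2|S|$. By Lemma 4(ii), the term indexed by $S$ is at most $2(\eta/\gamma^2)^{|S|}\gamma^{r(S)}$ in absolute value. Lemma 3 applies once $\eta$ is small.

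Both cases define open sets. The bounds are locally uniform because the sum in Lemma 3 increases with $\tau$ and $\gamma$. □

**Lemma 5.** For even $r$ with $2\le r\le n/2-1$, at least $2^{r(n-1-r)-1}$ graphs have $A^2=0$, rank $r$, and $\mathbf 1\notin\operatorname{Im}A$. In particular, for large $n$, at least $2^{(n-1)^2/4-5}$ graphs have $A^2=0$.

*Proof.* Choose $v_1,\dots,v_r$ successively, with $v_{i+1}$ orthogonal to $\mathbf 1,v_1,\dots,v_i$ and outside their span. The number of choices is at least

$$\prod_{i=0}^{r-1}(2^{n-1-i}-2^{i+1})\ge2^{r(n-1)-r(r-1)/2-1}.$$

The matrix $A=\sum_j(v_{2j-1}v_{2j}^T+v_{2j}v_{2j-1}^T)$ has the required properties. Sequences giving the same $A$ differ by a symplectic change of basis, and there are at most $2^{r(r+1)/2}$ such changes. For the last claim, take the largest admissible $r$. □

**Proof of Theorem 2.** Here $\sigma=0$ and $\tau=\tanh(|\theta|/2)$, so Theorem 1 gives (4) for $|\theta|<\theta_c$. Let $|\theta'|<\theta_c$.

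If $\theta\le-\theta_c$, Lemma 5 and monotonicity give

$$2^{(n-1)^2/4-5}\le e^{\psi_N(\theta)}\le e^{\psi_N(\theta')}.$$

Let $\theta'\downarrow-\theta_c$ and use $1+e^{-\theta_c}=\sqrt2$.

If $\theta\ge\theta_c$, take a graph on $n-1$ nodes with square zero and add a node adjacent to all others. All pairs of old nodes then have odd parity. Hence

$$e^{-\theta(n-1)}2^{(n-2)^2/4-5}\le e^{\psi_N(\theta)-\theta N}\le e^{\psi_N(\theta')-\theta'N}.$$

Letting $\theta'\uparrow\theta_c$ completes the proof of (4). By Chernoff's bound, $|A^2|/N$ converges in probability to the derivative of the limit wherever that derivative exists. □

**Lemma 6.** For symmetric $C$, let $R(C)=\#\{A\in\mathcal Y:A^2=C\}$.

(i) Uniformly in $C$, we have $R(C)\le2^{c(C)/2}e^{o(N)}$.

(ii) If $\lambda\in\mathbb F_2$ and $U=\operatorname{Im}(C+\lambda I)+\operatorname{span}(\mathbf 1)$ has dimension $k$, then $R(C)\le4(n+1)2^{2k^2+(n-k)^2/4}$.

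*Proof.* (i) Since $A^2+\lambda^2I=(A+\lambda I)^2$, we have

$$\kappa_{\lambda^2,i}(A^2)=\kappa_{\lambda,2i-1}(A)+\kappa_{\lambda,2i}(A).$$

Hence $c(A)\ge c(A^2)/2$. The function $R$ is constant on the $O_n$-conjugacy class of $C$. By (5) and Lemma 1, that class has at least $2^{N-c(C)-n/2-1}$ elements. By Lemma 2 with $\tau=1$, its elements have at most $2^{N-c(C)/2}e^{o(N)}$ roots in total. Divide the second number by the first.

(ii) We count $Y=A+\lambda I$, for which $Y^2=C+\lambda I$. The diagonal of a symmetric binary matrix is orthogonal to its kernel and so lies in its image. Therefore $Y\mathbf 1=\operatorname{diag}(Y^2)\in U$. It follows that $Y$ preserves $U$, $W=U^\perp$, and $W_0=U\cap W$.

On $W$ we have $Y^2=0$, and both $v\cdot w$ and $v\cdot Yw$ are alternating. Let $j=\dim W_0\le k$. The quotient $W/W_0$ is symplectic of dimension $m=n-k-j$.

Suppose that the induced map $\bar Y$ on $W/W_0$ has rank $r$. Its image $L$ is isotropic, and $\bar Y$ is determined by $L$ and an alternating form on the $r$-dimensional quotient by $L^\perp$. There are at most $2^{rm-r(r-1)/2}$ ordered bases of isotropic $r$-dimensional subspaces, and each such subspace has at least $2^{r^2}/4$ ordered bases. Thus there are at most $4\cdot2^{r(m-r)}$ choices of $\bar Y$.

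There are at most $2^{j^2}$ choices of $Y|_{W_0}$. Given $\bar Y$ and $Y|_{W_0}$, two choices of $Y|_W$ differ by a map $\varphi:W/W_0\to W_0$ with $\varphi\bar Y=Y\varphi$. Since $\bar Y^2=0$, such a map is determined by its values on a complement of $L$. This leaves at most $2^{j(m-r)}$ choices.

Finally, by symmetry, each $Y|_W$ has at most $2^{k^2}$ extensions to $Y$. Sum over $r$, using $(r+j)(m-r)\le(n-k)^2/4$. □

**Proof of Theorem 3.** Put $t=e^{-|\theta|}$, so that $1+t<\sqrt2$. Let $C_0=0$ if $\theta<0$ and $C_0=J$ if $\theta>0$. Then $P_\theta(A)=t^{|A^2+C_0|}/Z$ for a normalizing constant $Z$.

If $A^2=0$, then $A\mathbf 1=0$, and for odd $n$ the complement satisfies $(A+J+I)^2=J+I$. In both cases of the theorem, Lemma 5 therefore gives $Z\ge2^{(n-1)^2/4-5}$. We split $Z=\sum_Ct^{|C+C_0|}R(C)$ according to $\rho(C)$, with $\delta>0$ small.

*Case 1: $\rho(C)>\delta n$.* By Lemmas 2 and 6(i), the matrices with $c(C)=x$ contribute at most

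$$2^{N/2}\left[(1+t)/\sqrt2\right]^{N-x}e^{o(N)}.$$

By (6), this case has probability $O(e^{-bN})$.

*Case 2: $\rho=\rho(C)\le\delta n$.* Take the minimizing $\lambda$ and define $k$ as in Lemma 6(ii). If $k=\rho+1$, then $C+\lambda I$ is determined by $k-1$ basis rows. If $k=\rho$, some subset of the basis rows sums to $\mathbf 1$, so $k-1$ rows again suffice once that subset is specified. Allowing for $\lambda$, the row positions, the subset, and the diagonal entries, the sum of $t^{|C+C_0|}$ over matrices with a given $k\ge2$ is at most $(8n)^k(1+t)^{(k-1)n}$. By Lemma 6(ii), their probability is at most

$$128(n+1)(8n)^k\,2^{3k^2}\left[(1+t)^n2^{-(n-1)/2}\right]^{k-1}.$$

For small $\delta$, the sum over $2\le k\le\delta n+1$ is $O(e^{-bn})$.

If $k=1$, then $C\in\{0,I,J,J+I\}$. Two of these matrices have weight $t^N$ and are negligible by Lemma 6(ii). Thus, with probability $1-O(e^{-bn})$, the graph belongs to

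$$\mathcal F=\{A\in\mathcal Y:\ A^2+C_0\in\{0,I\}\}.\qquad\square$$

**Proof of Corollary 1.** It suffices to show that $E_\theta(-1)^{\langle T,A\rangle}\to0$ for each nonzero $T\in\mathcal Y$ supported on nodes $1,\dots,k$. If $|\theta|<\theta_c$, the expansion used in (8) bounds this mean by $(1+o(1))\sum_{S\ne0}\tau^{|S|}2^{-r(S)/2}$, and Lemma 3 applies.

Otherwise, we may take $A$ uniform on $\mathcal F$, a set invariant under $O_n$-conjugation. Then $\langle T,A\rangle$ is distributed as $\sum_{i<j}T_{ij}\,v_i\cdot Av_j$, where $v_1,\dots,v_k$ are the first columns of an independent uniform element of $O_n$. By (5), these columns are uniform on a set of $(1+o(1))2^{kn-k(k+1)/2}$ orthonormal tuples.

Expand the indicator of orthonormality on $(\mathbb F_2^n)^k$ into $2^{k(k+1)/2}$ characters. Each nontrivial character has mean at most $2^{-n}$ in absolute value. The set above therefore contains a fraction $1-o(1)$ of all orthonormal tuples.

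After multiplication by $(-1)^{\sum T_{ij}v_i\cdot Av_j}$, every character contains a bilinear term $v_i\cdot(A+\lambda I)v_j$ with $\lambda\in\mathbb F_2$. Averaging over $v_i$ and then $v_j$ bounds its mean by $2^{-\rho(A)}$. Only $2^{n^2/10+O(n)}$ graphs have $\rho(A)<n/10$, a negligible fraction of $\mathcal F$. □

**Proof of Theorem 4.** We build a barrier from a code with large minimum distance. Related ideas appear in MacWilliams et al. (1972) and Montanari and Semerjian (2006).

*Step 1: the starting graph.* Let $m=n$ if $\theta_D+\theta_E<0$, and $m=n-1$ otherwise. By Lemma 5, there is a graph $B$ on $m$ nodes with $B^2=0$, rank $r=2\lfloor m/100\rfloor$, and $\mathbf 1\notin\operatorname{Im}B$.

Let $x\notin\{0,\mathbf 1\}$. Choosing successively the images of a basis that begins with $\mathbf 1,x$ shows that at most $2^{(m-1)(m-2)/2}$ elements of $O_m$ fix $x$. By (5), the orbit of $x$ has at least $2^{m-2}$ elements.

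Conjugate $B$ by a uniform element of $O_m$. The expected number of nonzero vectors in its image with weight outside $[0.4m,0.6m]$ is at most $2^{r+0.971m+3-m}$. The expected number of nonzero vectors in its kernel with weight at most $m/1000$ is at most $2^{0.012m-r+2}$. Both tend to zero, so we can choose $B$ with

$$0.4m\le|Bx|\le0.6m\quad\text{whenever }0<|x|\le m/1000. \tag{9}$$

If $m=n$, put $A=B$. Otherwise, obtain $A$ by adding a node adjacent to all $m$ old nodes. Since $\theta_D\theta_E\ge0$, every pair of old nodes has a parity $u$ that maximizes $(\theta_D+\theta_EA_{ij})u$.

Let $i$ be an old node, and let $x\ne0$ satisfy $x_i=0$ and $|x|+1\le m/1000$. By (9), on the old nodes, $Ae_i$ and $Ax$ have weight at least $0.4m$, while $A(e_i+x)$ has weight at most $0.6m$. Hence $Ae_i$ and $Ax$ have at least $0.1m$ ones in common there.

*Step 2: the barrier.* Let $\ell=\lfloor\delta n\rfloor$ with $\delta$ small. Let $\mathcal T$ be the set of graphs $A+X$ for which $X$ has at most $\ell$ non-isolated nodes. Let $\partial\mathcal T$ be the subset for which it has $\ell-1$ or $\ell$.

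Take $A+X\in\partial\mathcal T$. Let $V$ be the set of non-isolated nodes of $X$, and let $x_i$ be row $i$ of $X$. Pairs outside $V$ keep their edge variables and parities. For $i\in V$ and $j\notin V$, the edge variable is unchanged and the parity changes by $(Ax_i)_j$.

Among old nodes, no change of this kind increases $q$. By Step 1, at least $(\ell-2)(0.1m-\ell)$ of them occur on edges. At most $\ell^2+n$ other pairs are affected. Therefore

$$q(A+X)-q(A)\le-|\theta_D+\theta_E|(\ell-2)(0.1m-\ell)+\|\theta\|_1(\ell^2+n).$$

Since $\#\partial\mathcal T\le2^{n+\ell^2}$, a sufficiently small $\delta$ gives $P_\theta(\partial\mathcal T)\le e^{-2bN}P_\theta(A)$.

*Step 3: mixing.* By stationarity, a chain started at $A$ is in $\partial\mathcal T$ at any given time with probability at most $P_\theta(\partial\mathcal T)/P_\theta(A)$. It cannot leave $\mathcal T$ without visiting $\partial\mathcal T$. With probability $1-o(1)$, it therefore stays in $\mathcal T$ for $e^{bN}$ steps.

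Exchanging the labels of two old nodes turns $A$ into a graph $A'$. By (9), $A+A'$ has more than $2\ell$ non-isolated nodes. The exchange thus maps $\mathcal T$ to a disjoint set of equal probability, so $P_\theta(\mathcal T)\le1/2$. □

**Proof of Corollary 2.** Let $g$ be the vector of sufficient statistics in (2). By Theorem 1, the log moment generating function of $(g-N\nabla\phi(\theta))/\sqrt N$ at $h$ is

$$\psi_N(\theta+h/\sqrt N)-\psi_N(\theta)-\sqrt N\,h^T\nabla\phi(\theta)\longrightarrow\tfrac12h^T\nabla^2\phi(\theta)h.$$

The Hessian is the covariance matrix of $(a,u,au)$ under $\pi_\theta$ and is positive definite. Since $\nabla\phi(\tilde\theta)=g/N$, the delta method gives the stated limit for $\tilde\theta$.

Near $\theta$, the log likelihood differs from $\vartheta^Tg-N\phi(\vartheta)$ by $O(e^{-bn})$. With probability tending to one, the latter function falls by at least a constant multiple of $Ne^{-bn}$ between $\tilde\theta$ and the sphere of radius $e^{-bn/2}$ around it. By concavity, the log likelihood attains its maximum inside that sphere and nowhere outside it. □

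**Proof of Proposition 1.** Put $\zeta=|1-e^{-\theta_3}|<1$ and $h=(|\theta_D|+|\theta_E|)e^{\theta_3}$. Relative to the stated Bernoulli$(p)$ model, the density of (1) is proportional to $e^V$, where $|V|\le h\sum_{i<j}\zeta^{s_{ij}}$.

Finner's (1992) inequality states that $E\prod f_\alpha\le\prod(Ef_\alpha^d)^{1/d}$ for nonnegative functions of independent variables, provided that each variable enters at most $d$ of the functions. Each edge variable enters at most $2n$ of the counts $s_{ij}$, so

$$E_pe^{|V|}\le\left(E_p\exp[2nh\zeta^{s_{12}}]\right)^{N/(2n)}.$$

The count $s_{12}$ is Binomial$(n-2,p^2)$. Splitting at $s_{12}=p^2n/2$ and applying Chernoff's bound shows that the inner expectation is $1+O(e^{-bn})$ for small $h$. Hence $E_p|e^V-1|$ is exponentially small, which proves the claim. □
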